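# Informative Securities Without Knowing Who Knows What

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many securities a prediction market needs when its designer knows that the traders' pooled signals determine the state, but not how this information is divided among them. With $N$ states, the minimum number that reveals the state for every such signal structure and every prior is asymptotically $\sqrt N/2$ for two traders, $N^{1-1/n}/n$ for any fixed number $n\ge 2$ of traders, and $N/\log_2 N$ for arbitrarily many. Generic payoffs attain these bounds, and securities on random events attain each of them up to a constant factor. If the designer can narrow the signal structure to $K$ candidates, each determining the state, then $K$ securities suffice. On suitable state spaces $K$ are necessary, even with two traders and one event of interest.

## 1 INTRODUCTION

The organizer of a prediction market may know what a crowd knows without knowing who knows it. A firm may be confident that its employees could together reconstruct the status of a project, yet have no idea which employee holds which facts. It must still choose securities for them to trade.

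Chen, Ruberry, and Wortman Vaughan [5] call securities *informative* if their prices aggregate the traders' information and determine the probabilities of the events of interest. Their results describe two extremes. If the signal structure is known and the pooled signals determine the state, one security is informative on every event. If nothing is assumed about the signal structure, the market must be complete, which takes $N-1$ securities on $N$ states.

Two assumptions change between these extremes. We keep the assumption that the pooled signals determine the state, and ask what it costs the designer to be ignorant of everything else. A complete market is then no longer necessary.

**Example 1.** *A candidate wins or loses a caucus, and wins or loses an election. A market offers one security on each victory. The four payoff vectors are the corners of a square, and the market is incomplete.*

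*Suppose that at least two states have positive probability, yet every signal of every trader yields the same expected payoff $v$. Since $v$ is not a corner, no signal isolates a single possible state. A trader who learns anything must therefore split the four states into two pairs whose segments cross, namely the diagonals. But traders who know only the diagonal cannot jointly determine the state. So whenever the traders do jointly determine the state, they cannot settle on a price that leaves it uncertain.*

We determine how far this phenomenon extends, in three settings.

- In Section 5.1, the designer knows at most the number $n\ge2$ of traders. The minimum number of securities is $(1+o(1))N/D_n(N)$, uniformly in $n$, where
$$D_n(N)=\min\Big\{\sum_{i=1}^n(k_i-1)\;:\;k_i\in\mathbb Z_{\ge1},\ \prod_{i=1}^n k_i\ge N\Big\}.$$
For a single event $E$, the same formula holds with $\min(|E|,|\bar E|)$ in place of $N$.

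- In Section 5.2, the designer has a list of $K$ candidate signal structures. Offering one security per candidate works. In the worst case, not even one of these securities can be saved.

- In Section 5.3, every security must pay 0 or 1. For any fixed number of traders, and also for arbitrarily many, this raises the bound of Section 5.1 by at most a constant factor.

## 2 RELATED WORK

Geanakoplos and Polemarchakis [9] showed that exchanging posteriors can produce agreement without pooling information. DeMarzo and Skiadas [6] characterized the payoffs for which this cannot happen, and Ostrovsky [12] connected their condition, separability, to strategic trading. Our Lemma 2 is a form of their dual characterization.

The closest work is [5]. Besides the two extremes above, it shows that a market informative on $E$ under all signal structures needs at least $\min(|E|,|\bar E|)-1$ securities. Its lower bounds use signal structures that need not determine the state, and our results show that they fail without such structures. Galanis and Mikhalishchev [8] do assume that the state is determined. They classify the single securities that are always separable, and these take at most three values. For arbitrarily many traders and $N\ge4$, these papers place the answer to our first question between $2$ and $N-1$. We know of no sharper earlier bounds.

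Our dimension count is in the tradition of the generic revelation theorems of Radner [13] and Allen [1], although here one choice of payoffs must work for all priors and signal structures at once. The matching lower bound uses Sarkaria's tensor construction [14] and the topology behind the optimal colored Tverberg theorem [4, 16]. Simon [15] proves related theorems on equal averages, in which each label receives a face of a simplex. Our labels may receive only one state each. The fixed point argument in Section 5.2 is modeled on arguments for regression depth [2].

## 3 THE MODEL

We use the framework of [5]. There is a set $\Omega$ of $N$ states. Trader $i$ observes the *cell* $\Pi_i(\omega)$ of a partition $\Pi_i$ that contains the true state. The signal structure $\Pi=(\Pi_1,\dots,\Pi_n)$ and the prior are common knowledge among the traders, but unknown to the designer. We call $\Pi$ *determining* if its join consists of singletons, that is, if $\bigcap_i\Pi_i(\omega)=\{\omega\}$ for all $\omega$. **All signal structures below are determining.**

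A market offers securities $\mathbf X=(x_1,\dots,x_m):\Omega\to\mathbb R^m$. A distribution $P$ on $\Omega$ is a *consensus* if $\mathrm E_P[\mathbf X\mid C]$ is the same vector for every cell $C$ of every trader with $P(C)>0$. For determining structures, the definitions of [5] take the following form.

**Definition 1** (Informativeness). *$\mathbf X$ is* separable *if it is constant on the support of every consensus. It* distinguishes *$E$ if $\mathbf X(E)\cap\mathbf X(\bar E)=\emptyset$. It is* informative *on $E$ if both conditions hold.*

Separability characterizes aggregation in market scoring rules, both in equilibrium and for myopic traders [5, 12]. Our proofs use only the definition.

**Definition 2** (Universality). *$\mathbf X$ is* $n$-universal *if it is informative on every event under every determining structure with $n$ traders. It is* $\infty$-universal *if this holds for all $n$. The least number of securities in an $n$-universal market on $N$ states is $m_n(N)$.*

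Logarithms are in base two. The inequality $k\le 2^{k-1}$, the inequality of arithmetic and geometric means, and the choice $k_i=\lceil N^{1/n}\rceil$ give
$$\max\{\log N,\ n(N^{1/n}-1)\}\le D_n(N)\le nN^{1/n}.$$
Since $D_n(N)$ is nonincreasing in $n$, it is at most $2\sqrt N$ for $n\ge2$. For $n\ge\log N$ it equals $\lceil\log N\rceil$, which we also write as $D_\infty(N)$.

## 4 AGGREGATION

Call a function on $\Omega$ *additive* if it has the form $\sum_i f_i(\Pi_i(\omega))$. The real additive functions are spanned by the indicators of cells. Hence $P$ is a consensus exactly when there is a vector $v$ with
$$\sum_\omega P(\omega)f(\omega)\big(\mathbf X(\omega)-v\big)=0\tag{1}$$
for every real additive $f$. Taking $f=1$ gives $v=\mathrm E_P[\mathbf X]$, so (1) says that every security is uncorrelated with every additive function.

A *stall* is a consensus whose support contains at least two states.

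**Lemma 1.** *$\mathbf X$ is informative on every event under $\Pi$ if and only if it has no stall under $\Pi$.*

*Proof.* If two states have the same payoff vector, the uniform distribution on them is a stall, and some event is not distinguished. If $\mathbf X$ is injective, it distinguishes every event, and the consensuses that violate separability are exactly the stalls. $\square$

A determining structure on a subset of $\Omega$ extends to $\Omega$ by making each remaining state a cell for every trader. This preserves consensuses, so we may build stalls on subsets.

**Lemma 2** (cf. [6, 12]). *If $\mathbf X$ is separable, then for every $v\in\mathbb R^m$ there is an additive $\lambda:\Omega\to\mathbb R^m$ such that $\langle \mathbf X(\omega)-v,\lambda(\omega)\rangle>0$ whenever $\mathbf X(\omega)\ne v$.*

*Proof.* These are finitely many strict linear inequalities in $\lambda$. If they are infeasible, Gordan's theorem of the alternative gives a distribution $P$ on $\{\mathbf X\neq v\}$ satisfying (1). This is a consensus with mean $v$, so $\mathbf X$ is not constant on its support. $\square$

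## 5 SECURITY DESIGN

### 5.1 Unknown Signal Structures

**Theorem 1.** *As $N\to\infty$, uniformly over $2\le n\le\infty$,*
$$m_n(N)=(1+o(1))\,\frac{N}{D_n(N)}.$$
*In particular, $m_n(N)\sim N^{1-1/n}/n$ for fixed $n\ge2$, and $m_\infty(N)\sim N/\log N$. Moreover, if $N\ge3$ and $m\ge N/(D_n(N)-1)$, then almost every $\mathbf X\in\mathbb R^{\Omega\times m}$ is $n$-universal.*

The idea of the upper bound is that a prior on $s$ states has $s-1$ degrees of freedom, while traders who can tell these states apart impose at least $D_n(s)$ equations on each security. Write $D=D_n(N)$.

*Proof of the upper bound.* Let $n$ be finite. Fix $\Pi$ and a set $S$ of $s\ge2$ states.

Let $A_i$ be the space of additive functions on $S$ that use only the first $i$ traders, with $A_0$ the constants. Put $d_i=\dim A_i-\dim A_{i-1}$. On a subset of $S$ where the first $i-1$ signals are constant, $A_{i-1}$ restricts to the constants, so $A_i$ restricts to a space of dimension at most $d_i+1$. Signal $i$ therefore takes at most $d_i+1$ values there. Since $\Pi$ is determining, $s\le\prod_i(d_i+1)$. Thus
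$$\dim A_n-1=\sum_i d_i\ge D_n(s).$$

Next we check that $mD_n(s)\ge s$. Let $F(d)$ be the largest product of $n$ positive integers with $\sum_i(k_i-1)=d$. For $d\ge1$ the smallest factor is at most $\lfloor d/2\rfloor+1\le d$. Increasing it by one shows that $F(d+1)\ge(1+1/d)F(d)$, so $F(d)/d$ is nondecreasing. If $d=D_n(s)<D$, then
$$\frac sd\le \frac{F(d)}d\le\frac{F(D-1)}{D-1}<\frac N{D-1}\le m.$$
If $d=D$, then $s/d\le N/D\le m$ directly.

For $P$ with support $S$, covariance is an inner product on $\mathbb R^S$ modulo the constants. The markets $\mathbf X$ for which $P$ is a consensus therefore form a linear space of codimension $m(\dim A_n-1)\ge s$. The set of all such pairs $(P,\mathbf X)$ is semialgebraic, of dimension at most $(s-1)+(mN-s)<mN$. Its projection to $\mathbb R^{\Omega\times m}$ has measure zero.

There are finitely many pairs $(\Pi,S)$, so almost every $\mathbf X$ has no stall, and Lemma 1 applies. For $n=\infty$, take a countable union of null sets and use $D_{n'}\ge D_\infty$ for finite $n'$. $\square$

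The lower bound uses two published results. Let $W_p=\{y\in\mathbb R^{\mathbb Z_p}:\sum_a y_a=0\}$, on which $\mathbb Z_p$ acts by cyclic shifts.

**Theorem 2** (Vrećica and Živaljević [16, Proposition 3], following [4]). *Let $p$ be prime and $e\ge1$. Let $T_1,\dots,T_{e+1}$ be disjoint sets, the first $e$ of size $p-1$ and the last of size one. Let $\mathcal K$ be the simplicial complex whose faces are the graphs of partial functions $\bigcup_cT_c\to\mathbb Z_p$ that are injective on each $T_c$, with $\mathbb Z_p$ shifting the values. Every continuous equivariant map $\mathcal K\to W_p^{\oplus e}$ has a zero.*

**Theorem 3** (Bárány [3]). *If each of $e+1$ finite subsets of $\mathbb R^e$ has the origin in its convex hull, one can select a point from each so that the selected points have the origin in their convex hull.*

*Proof of the lower bound in Theorem 1.* Let $\mathbf X$ be $n$-universal. We may assume $n$ is finite, since $n=\infty$ follows from $n=\lceil\log N\rceil$.

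Given positive integers $k_1,\dots,k_n$ with $k_1\ge2$, call an element $t\in\prod_i\mathbb Z_{k_i}$ a *label*, and define
$$\psi(\omega,t)=\Big(\big(\mathbb 1[t_i=a]-\tfrac1{k_i}\big)\,(1,\mathbf X(\omega))\Big)_{i\le n,\ a\in\mathbb Z_{k_i}}.$$
For each $i$, the entries sum to zero over $a$. So these vectors lie in a space of dimension $e=(m+1)\sum_i(k_i-1)$.

We claim that it is impossible to give some states *distinct* labels $t(\omega)$ and find a distribution $P$ on them with
$$\sum_\omega P(\omega)\,\psi(\omega,t(\omega))=0.\tag{2}$$
Indeed, let trader $i$ observe $t_i(\omega)$. Distinct labels make this structure determining on the labeled states. By (2), each signal of trader $i$ has probability $1/k_i$ and conditional expected payoff $\mathrm E_P[\mathbf X]$. Since $k_1\ge2$, this is a stall.

We draw two consequences. Write $\mathbf 1=(1,\dots,1)$.

**(a)** *If $p$ is prime and $p^n\ge N$, then $n(m+1)+1>N/p$.*

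Suppose not. Take all $k_i=p$ and put $e'=n(m+1)$. Since $e'+1\le N/p\le p^{n-1}$, we can choose disjoint sets $T_1,\dots,T_{e'+1}\subseteq\Omega$ with the sizes in Theorem 2, and distinct labels $u_1,\dots,u_{e'+1}$ with first coordinate zero.

For $\omega\in T_c$, send the vertex $(\omega,j)$ of $\mathcal K$ to $\psi(\omega,u_c+j\mathbf 1)$, and extend linearly over faces. This is an equivariant map to $W_p^{\oplus e'}$, so it has a zero. The label $u_c+j\mathbf 1$ determines both $j$ and $c$, so the states in any one face have distinct labels. The zero therefore gives (2), a contradiction.

**(b)** *If $k_1\ge2$ is a common multiple of $k_2,\dots,k_n$ and $k_2\cdots k_n\ge N$, then $(m+1)\sum_i(k_i-1)\ge N$.*

Give the states distinct labels $u_\omega$ with first coordinate zero. For each $\omega$, the vectors $\psi(\omega,u_\omega+j\mathbf 1)$ with $j\in\mathbb Z_{k_1}$ sum to zero. If $N\ge e+1$, Theorem 3 selects shifts $j(\omega)$ and weights satisfying (2). The shifted labels are distinct, because each determines its shift and then $u_\omega$. This is again a contradiction.

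Now fix $\varepsilon>0$. By the prime number theorem, there is an integer $Q\ge2$ such that $[y,(1+\varepsilon)(y-1)]$ contains a prime for every real $y\ge Q$.

If $N^{1/n}\ge Q$, choose such a prime $p$ for $y=N^{1/n}$. Then $np\le(1+\varepsilon)D$, and (a) gives
$$m>\frac N{(1+\varepsilon)D}-2.$$

If $N^{1/n}<Q$, take $k_1,\dots,k_n$ attaining $D$. We may assume that they differ by at most one, since balancing them preserves the sum and does not decrease the product. The choice $(Q,\dots,Q)$ is feasible, so every $k_i\le Q$. Replace $(k_1,k_2)$ by $((Q!)^2,k_1k_2)$ and apply (b). This gives
$$m\ge \frac N{D+(Q!)^2+Q^2}-1.$$

Since $D\ge\log N$ and $N/D\ge\sqrt N/2$, both bounds exceed $(1-2\varepsilon)N/D$ once $N$ is large in terms of $\varepsilon$ alone. $\square$

The problem for a single event reduces to the one just solved.

**Corollary 1.** *Let $2\le n\le\infty$ and $M=\min(|E|,|\bar E|)\ge1$. The least number of securities informative on $E$ under every determining structure with $n$ traders is $m_n(M)$ or $m_n(M)+1$.*

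*Proof.* Assume $|E|=M$. Take an $n$-universal market $\mathbf Y$ on $E$, extend it by zero, and add the security $\mathbb 1_E$, which distinguishes $E$. Let $P$ be a consensus. If $P(E)=0$, the payoffs are constant on its support. Otherwise, every cell $C$ of positive probability has $P(E\mid C)=P(E)>0$, and all these cells have the same value of $\mathrm E_P[\mathbf Y\mid C\cap E]$. So $P(\cdot\mid E)$ is a consensus for $\mathbf Y$, and hence a point mass at some $\omega_0$. Every cell of positive probability then contains $\omega_0$, which forces $P(\omega_0)=1$.

Conversely, let $\mathbf X$ be informative on $E$ under all these structures. Suppose distinct $a,a'\in E$ have equal payoffs, and so do distinct $b,b'\in\bar E$. Give two traders the partitions $\{\{a,b\},\{a',b'\}\}$ and $\{\{a,b'\},\{a',b\}\}$, and let the others learn nothing about these four states. The uniform distribution on them violates separability. So $\mathbf X$ is injective on $E$ or on $\bar E$, and hence on some set of $M$ states. A stall on this set would also violate separability, so $m\ge m_n(M)$. $\square$

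### 5.2 Candidate Signal Structures

One security handles a known signal structure, and $o(N)$ securities handle all determining structures. This might suggest that a few securities could handle any short list. They cannot.

**Theorem 4.** *For any $K$ determining structures on $\Omega$, there are $K$ securities that are informative on every event under each structure. Conversely, for every $K$ there are a state space, an event $E$, and $K$ determining two-trader structures such that any market informative on $E$ under each of them has at least $K$ securities.*

The proof uses the colorful Helly theorem and a lemma that chooses the price in Lemma 2 carefully. Let $G=\{1,\dots,k\}^2$. A function on $G$ is additive if it has the form $\alpha(a)+\beta(b)$.

**Theorem 5** (Lovász; see [3]). *If each of $m+1$ finite families of convex sets in $\mathbb R^m$ has empty intersection, one can select a set from each family so that the selected sets have empty intersection.*

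**Lemma 3.** *Let $\Omega\subseteq G$, let two traders observe the two coordinates, and let $\mathbf X:\Omega\to\mathbb R^m$ be separable, with $m\ge1$. There are $v\in\mathbb R^m$ and an additive $\lambda:G\to\mathbb R^m$ for which the sets*
$$H(z)=\{y:\langle y-v,\lambda(z)\rangle>0\}\tag{3}$$
*have two properties:*

1. *$\mathbf X(\omega)\in H(\omega)$ for all $\omega\in\Omega\setminus L$, where $L$ is empty or is one level set of $\mathbf X$.*
2. *Each $y\in\mathbb R^m$ lies in $H(z)$ for at most a fraction $m/(m+1)$ of the points $z\in G$.*

*Proof.* Choose $\delta>0$ smaller than half the distance between any two distinct values of $\mathbf X$. Call an additive $\lambda$ *admissible at $v$* if $\langle\mathbf X(\omega)-v,\lambda(\omega)\rangle>0$ whenever $\|\mathbf X(\omega)-v\|\ge\delta$.

The functions admissible at $v$ form a convex set. The function supplied by Lemma 2 at $v$, extended additively to $G$, is admissible throughout a neighborhood of $v$. When $\|v\|>\max_\omega\|\mathbf X(\omega)\|$, the constant function $-v$ is admissible. A partition of unity therefore gives a continuous admissible choice $v\mapsto\lambda^v$, with $\lambda^v\equiv-v$ outside a bounded set.

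Every pair $(v,\lambda^v)$ has property 1, with $L=\{\omega:\|\mathbf X(\omega)-v\|<\delta\}$.

Call $w$ *good at $v$* if $\langle w,\lambda^v(z)\rangle>0$ for more than a fraction $m/(m+1)$ of the points $z$. This condition is open in $v$. Suppose every $v$ has a good vector. Another partition of unity gives a continuous field $W$ such that each $W(v)$ is a convex combination of vectors good at $v$. On a large sphere $\langle W(v),v\rangle<0$, so $W$ has a zero by Brouwer's theorem.

At that zero, Carathéodory's theorem expresses $0$ as a convex combination of at most $m+1$ good vectors. Each fails on less than a fraction $1/(m+1)$ of $G$. So some $\lambda^v(z)$ has positive inner product with all of them, a contradiction.

Hence some $v$ has no good vector. Taking $w=y-v$ gives property 2. $\square$

*Proof of Theorem 4.* For each structure there is one security that is informative on every event [5, Theorem 5]. Offer all $K$ of these. A stall for the market would be a stall for each security, so Lemma 1 gives the upper bound.

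The lower bound is trivial for $K=1$. Let $K\ge2$ and $m=K-1$. It suffices to exclude markets with exactly $m$ securities, since constant securities can be added. The constants below depend only on $K$.

*Step 1: many selections have empty intersection.* Suppose $H_1,\dots,H_K$ have the form (3) and property 2. We claim that
$$H_1(z_1)\cap\dots\cap H_K(z_K)=\emptyset\tag{4}$$
for at least a constant fraction $c_0>0$ of the tuples in $G^K$.

For fixed $j$, the sets $\{z:y\notin H_j(z)\}$, indexed by $y$, have density at least $1/K$. They are preimages of halfspaces (or of the whole space) under one map to $\mathbb R^m$, so they have VC dimension at most $K$. By the $\varepsilon$-net theorem [10], there is a constant $T$ such that $T$ independent uniform points of $G$ meet all these sets with probability at least $1/2$. In that case the $T$ sampled sets $H_j(z)$ have empty intersection.

Sample independently for each $j$. With probability at least $2^{-K}$, Theorem 5 shows that one of the $T^K$ selections satisfies (4). Each selection is uniform on $G^K$, so we may take $c_0=(2T)^{-K}$.

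*Step 2: the state space.* Choose any $H_1,\dots,H_K$ of the form (3), any $K^2$ additive functions $g_{jl}:G\to\mathbb R$, and a sign in $\{-,0,+\}$ for each function. The resulting *region* consists of the tuples in $G^K$ that satisfy (4) and give every $g_{jl}(z_1)$ its prescribed sign. A region is *large* if its density is at least $c=c_03^{-K^2}$.

A region is specified by the signs and $O(k)$ real parameters. By quantifier elimination, membership of each of the $k^{2K}$ tuples is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in these parameters. Warren's bound [17] implies that $q\ge2$ polynomials of bounded degree in $\ell$ variables have $q^{O(\ell)}$ sign patterns. Hence there are only $2^{O(k\log k)}$ regions.

Draw $J=\lceil k^{3/2}\rceil$ independent uniform tuples from $G^K$, and color each by a fair coin. By the Chernoff bound and a union bound, with probability $1-o(1)$ every large region receives at least $cJ/4$ draws of each color. The expected number of pairs of draws that agree in some coordinate $z_j$ is at most $KJ^2/k^2=O(k)$. So with probability at least $1/2$ there are only $O(k)=o(J)$ such pairs.

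For large $k$, fix an outcome with both properties and delete every draw in such a pair. Let $\Omega$ consist of the remaining tuples, and let $E$ be one color class. Every large region meets both $E$ and $\Omega\setminus E$, and each projection $z_j:\Omega\to G$ is injective. In structure $\Pi^j$, the two traders observe the two entries of $z_j$. This structure is determining.

*Step 3: no market works.* Suppose $\mathbf X:\Omega\to\mathbb R^m$ is informative on $E$ under every $\Pi^j$. Lemma 3 applied to $\Pi^j$ gives sets $H_j(z)$ and an exceptional set $L_j$.

Suppose $L_j$ and $L_l$ are distinct nonempty level sets, with payoffs $y$ and $y'$. Apply Lemma 2 under $\Pi^1$ at $(y+y')/2$, and put $g_{jl}=\langle y-y',\lambda\rangle$. This additive function of $z_1$ is positive on $L_j$ and negative on $L_l$. Set all other $g_{jl}$ to zero.

By Step 1, some choice of signs gives a large region. This region meets at most one of the distinct sets $L_j$. Each $L_j$ lies within $E$ or within its complement, while the region meets both. So the region contains a state $\omega$ outside every $L_j$. Property 1 gives $\mathbf X(\omega)\in\bigcap_jH_j(z_j(\omega))$, contradicting (4). $\square$

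### 5.3 Constrained Design

The generic payoffs in Theorem 1 are arbitrary real numbers. We now restrict the designer to *event securities*, which pay 0 or 1.

**Theorem 6.** *For each fixed $2\le n\le\infty$ there is a constant $C_n$ such that $m=\lceil C_nN/D_n(N)\rceil$ independent, uniformly random event securities are $n$-universal with probability tending to one as $N\to\infty$.*

There is a continuum of priors, so we cannot take a union bound over them. Instead, we extract from (1) a system of independent random polynomial equations.

A *test* on $S\subseteq\Omega$ consists of functions $f_0,\dots,f_r:S\to\mathbb R$ and disjoint nonempty *blocks* $B_0,\dots,B_r\subseteq S$, with $r\ge1$. We require that $\sum_if_i\ge0$, and that each $f_i$ equals one on $B_i$ and zero on the other blocks. The *strength* of the test is $w=\frac r2\log(b+1)$, where $b$ is the smallest block size. We say that $\mathbf X$ *passes* if some $P$ with support exactly $S$ and some $v$ satisfy (1) for $f=f_0,\dots,f_r$.

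**Lemma 4.** *Let $N\ge4$ and $m\le N$. Then $m$ random event securities pass a given test of strength $w$ on $s$ states with probability at most $N^{4s}2^{-mw}$.*

*Proof.* For any $P$ with support $S$, some $\mathrm E_P[f_i]$ is nonzero. At the cost of a factor $r+1\le N$, assume it is $\mathrm E_P[f_0]$. Eliminating $v$ from (1) gives $mr$ equations of degree at most two in $P$:
$$\Big(\sum Pf_0\Big)\Big(\sum Pf_ix_j\Big)-\Big(\sum Pf_i\Big)\Big(\sum Pf_0x_j\Big)=0\qquad(1\le i\le r,\ 1\le j\le m).$$
We bound the probability that they have a solution in
$$U=\Big\{P\in\mathbb C^S:\ \text{all }P(\omega)\ne0,\ \sum Pf_0\ne0\Big\}.$$

Condition on all payoffs outside $B_1\cup\dots\cup B_r$. Equation $(i,j)$ now depends only on the values of $x_j$ on $B_i$, so the equations are independent. At a fixed $P\in U$, its left side is an affine function of at least $b$ fair bits, all with nonzero coefficients. By Erdős's Littlewood–Offord inequality [7], it vanishes with probability at most
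$$2^{-b}\binom b{\lfloor b/2\rfloor}\le\rho:=(b+1)^{-1/2}.$$
Complex coefficients reduce to real ones by applying a real-linear functional that is nonzero on each of them.

Let $V\subseteq\mathbb C^S$ be an irreducible variety of dimension $e$ and degree $\Delta$. We claim that any $q$ of the equations have a common solution in $V\cap U$ with probability at most
$$\Delta\,\rho^q\big(2(q+1)/\rho\big)^e.$$
This is trivial if $q=0$ or $V\cap U=\emptyset$. Otherwise, expose one equation. It holds identically on $V$ with probability at most $\rho$, as we see by evaluating it at one point of $V\cap U$. If it does not hold identically, its solutions in $V$ form irreducible varieties of dimension $e-1$ and total degree at most $2\Delta$, by Bézout's inequality [11]. For $e\ge1$, induction on $q$ bounds the probability by
$$\rho\cdot\Delta\rho^{q-1}(2q/\rho)^e+2\Delta\rho^{q-1}(2q/\rho)^{e-1}=\Delta\rho^q(2/\rho)^e(q^e+q^{e-1}).$$
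Since $q^e+q^{e-1}\le(q+1)^e$, the claim follows. For $e=0$ the second term is absent, and the claim follows likewise.

Take $V=\mathbb C^S$ and $q=mr$. Then $q+1\le N^2$, $2/\rho\le N$, and $\rho^q=2^{-mw}$. The total probability is at most $N\cdot N^{3s}2^{-mw}$. $\square$

*Proof of Theorem 6.* Let $N$ be large. For each $S$ with $s=|S|\ge2$, we construct a list of $N^{O(s)}$ tests, independent of $\mathbf X$, with two properties. First, every determining structure with $n$ traders makes all the functions of some listed test additive on $S$. Second, each listed test has strength
$$w\ge c\,\frac{sD\log N}{N},\tag{5}$$
where $c>0$ depends only on $n$.

This suffices. A stall with support $S$ makes $\mathbf X$ pass a listed test, and there are at most $N^s$ supports of size $s$. By Lemma 4, the probability of any stall is at most $\sum_{s\ge2}N^{O(s)-cC_ns}$. This tends to zero if $C_n$ is large enough.

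From now on, all cells are intersected with $S$.

*Case 1: $s\le N^{1/3}$.* Some cell $C$ splits $S$. Use the blocks $C$ and $S\setminus C$ with their indicators. There are at most $2^s$ such tests. Each has $w\ge1/2$, which gives (5) because $D\le2\sqrt N$.

*Case 2: $s>N^{1/3}$ and $n$ is finite.* Let $k=\lfloor(s/2)^{1/n}\rfloor$, and call a cell *heavy* if it has more than $s/k$ states. Each trader has fewer than $k$ heavy cells. Since the structure is determining, at most $k^n\le s/2$ states lie only in heavy cells. So some trader's remaining cells cover at least $s/(2n)$ states.

Merge these cells greedily into blocks with sizes in $[s/k,2s/k)$, leaving fewer than $s/k$ of their states unused. The blocks and their indicators form a test with $r\ge k/(4n)-2$ and $b\ge\sqrt s$. Its strength is at least a constant times $s^{1/n}\log N$. This gives (5), since $s^{1/n}\ge(s/N)N^{1/n}\ge sD/(nN)$. There are at most $(s+1)^s$ such tests.

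*Case 3: $s>N^{1/3}$ and $n=\infty$.* Here strength of order $\log^2N$ suffices for (5). Put $h=\lfloor\frac18\log s\rfloor$.

A sequence of cells $C_1,\dots,C_t$ divides $S$ into *atoms*, the level sets of $\varphi=(1,\mathbb 1_{C_1},\dots,\mathbb 1_{C_t})$. Start with the empty sequence. While $t<h$, append any cell that splits some atom into two parts of at least $\sqrt s$ states each, stopping if there is none.

Throughout this process, the values of $\varphi$ on atoms of size at least $\sqrt s/2^t$ span $\mathbb R^{t+1}$. Indeed, each previously large atom retains a part of at least half its size. Also, the values on the two parts of the chosen atom differ by the new coordinate vector.

Suppose the process reaches $t=h$. Choose as blocks $h+1$ atoms of size at least $\sqrt s/2^h\ge s^{3/8}$ with linearly independent values of $\varphi$. Let $f_0,\dots,f_h$ be the dual basis in the span of the coordinates of $\varphi$. These functions are additive and sum to one. The strength is at least a constant times $\log^2N$. Making the choices by a fixed rule, we get at most $2^{hs}\le s^s$ tests.

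Suppose instead that the process stops at $t<h$. Then every cell splits every atom with fewer than $\sqrt s$ states on one side. In particular, every cell differs from a union of atoms in at most $2^h\sqrt s\le s^{5/8}$ states.

Consider any $\ell$ cells whose indicators, with the constant function, span all additive functions on $S$. The largest atom has at least $s^{7/8}$ states. Removing its smaller side for each of the $\ell$ cells leaves at most one state, because the structure is determining. Hence $\ell\sqrt s\ge s^{7/8}-1$.

We can therefore choose $r=\lfloor s^{1/4}\rfloor$ cells whose indicators, with the constant function, are linearly independent. Take as singleton blocks $r+1$ states on which these functions remain independent, and again use the dual basis. The strength is $r/2$, which exceeds $\log^2N$ for large $N$.

To count these tests, there are at most $h2^{hs}$ choices of $C_1,\dots,C_t$. Each of the $r$ further cells then has at most $2^{2^h}(s+1)^{s^{5/8}}$ possibilities. Choosing the blocks by a fixed rule, the total is $s^{O(s)}$, as required. $\square$

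## 6 CONCLUSION

A designer who knows that the traders jointly determine the state can reveal it with a vanishing fraction of the securities in a complete market. The number required depends on how widely the information may be dispersed. It rises from about $\sqrt N/2$ for two traders to about $N/\log N$ for $\log N$ traders, after which further traders cost asymptotically nothing. With a list of $K$ candidate structures, each candidate can cost one more security.

These results concern exact prices, and they do not bound the speed of convergence or the effect of noise. Two other questions remain open. We have not determined whether event securities can attain the leading constant in Theorem 1. Our constructions are also generic or random, and it would be useful to match them with events that traders can describe simply.
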